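# On the Irreversibility of Catastrophic Instability under Standard Width Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Under cross-entropy (CE) loss, width-$n$ MLPs in standard parameterization (SP) tolerate SGD learning rates $\eta n^{-\alpha}$ with $\alpha\ge 1/2$, even when their logits diverge. Haas et al. (2025) showed this for a fixed number of steps. They also argued heuristically that for $\alpha<1/2$ some training sequence makes the activations diverge. This leaves open how fast the divergence is, whether ordinary data cause it, and whether the network can still learn.

Here, we analyze the catastrophic regime rigorously. In the original setting, we determine the exact worst-case width exponents of activations, gradients and logits at every step. For deep leaky ReLU networks, we prove that the catastrophe is permanent. For all $\alpha\in(0,1/2)$ outside a discrete set and for generic positively correlated data, the network is a constant classifier at all times $t\ge1$ simultaneously, with probability tending to one. Its activations grow doubly exponentially in the number of mistakes, with a rate that we identify. Collapse also sets in at $\alpha=1/2$ once $\eta$ exceeds a constant. Finally, under mean-squared error (MSE) loss, the stability threshold at horizon $t$ is $1-1/(2t)$ rather than $1$.

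## 1 Introduction

Infinite-width theory usually discards a parameterization as soon as its logits diverge (Yang and Hu, 2021). Haas, Bordt, von Luxburg and Vankadara (2025) showed that this discards too much. Their main result divides SGD training in SP under CE loss into a stable regime $\alpha\ge1$, a controlled divergence regime $1/2\le\alpha<1$, and a catastrophic regime $\alpha<1/2$. Under MSE loss, it places all of $\alpha<1$ in the catastrophic regime.

The third regime is what makes $n^{-1/2}$ a maximal learning rate, and it is the least understood. Its derivation is explicitly heuristic, and it asserts divergence only for some training routine at a fixed time. Moreover, the second regime shows that divergence alone need not prevent learning. Linear classifiers and certain shallow leaky networks even converge at every step size (Wu et al., 2024; Emmanouilidis et al., 2026). We therefore ask:

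> *What does a deep network do beyond the edge of controlled divergence? And can longer training repair the damage?*

Our main contributions are:

(a) **We determine the exact worst-case cascade.** For every $\alpha<1/2$, depth and step, a two-variable recursion gives matching upper and lower bounds on the width exponents (Proposition 1).

(b) **We prove that the catastrophe is generic and permanent.** Deep leaky ReLU networks trained on class labels predict the same class for all inputs, over an infinite horizon (Proposition 2(a)).

(c) **We show that stability at the edge is a fixed-time effect.** At $\alpha=1/2$ and large constant $\eta$, activations reach a power of $n$ after $O(\log\log n)$ mistakes (Proposition 2(b)).

(d) **We correct the threshold for MSE loss.** At each fixed horizon, MSE loss also has a controlled divergence regime. We locate its edge for every training routine (Proposition 3).

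## 2 Background: SGD as a sequence of rank-one updates

We first put the dynamics into a normalized form. Related work is discussed in Appendix A, and all proofs are in Appendix B.

**Setting and Notation.** Fix $L\ge2$ and $d_{\rm out}\ge2$. The MLP of width $n$ is
$$x^0=\xi,\qquad h^l=W^lx^{l-1},\qquad x^l=\phi(h^l)\quad(l\in[L]),\qquad f=W^{L+1}x^L .$$
Its weights are initialized independently as $N(0,c_\phi/\texttt{fan\_in})$ and trained by SGD with batch size one and learning rate $\eta_n=\eta n^{-\alpha}$. A *training routine* consists of $\eta>0$ and a sequence $(\xi_t,y_t)\in\mathbb R^{d_{\rm in}}\times\mathbb R^{d_{\rm out}}$, both independent of $n$. CE loss is $-y\cdot\log\operatorname{softmax}(f)$, and *class labels* are basis vectors $e_j$. We write $\chi_t$ and $\nabla^l_t$ for the gradients of the loss at step $t$ with respect to $f$ and $W^l$.

The activation is either $\psi_a(z)=\max(z,az)$ with $a\in[0,1)$ and $\psi_a'(0)=a$, or the smoothed ReLU of Haas et al.,
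$$\sigma\text{-gelu}(z)=\tfrac z2\big(1+\operatorname{erf}(z/\sigma)\big)+\tfrac{\sigma}{2\sqrt\pi}e^{-z^2/\sigma^2},\qquad\sigma>0 .$$

On $\mathbb R^n$ we use $\langle u,v\rangle=u^\top v/n$, so that $\|\cdot\|$ is the RMS norm. Input and output spaces are Euclidean. Adjoints and operator norms refer to these inner products. We write $\hat u=u/\|u\|$ and $(u\otimes v)x=\langle v,x\rangle u$. The symbols $O,\Theta,o$ are understood in probability as $n\to\infty$.

**Normalized updates.** Put $A^l=W^l$ for $l\le L$, $A^{L+1}=W^{L+1}/\sqrt n$ and $h^{L+1}=f/\sqrt n$. Define the backward pass by
$$\delta^{L+1}=-\chi,\qquad r^l=(A^{l+1})^*\delta^{l+1},\qquad \delta^l=\phi'(h^l)\,r^l ,$$
with coordinatewise products. With $\beta=1/2-\alpha$ and $\lambda=\eta_n\sqrt n=\eta n^\beta$, SGD is exactly
$$A^l_{t+1}=A^l_t+\lambda_l\,\delta^l_t\otimes x^{l-1}_t,\qquad \lambda_1=\lambda/n,\qquad\lambda_l=\lambda\quad(l\ge2).\tag{1}$$

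## 3 The worst-case cascade follows an exact recursion

**Proposition 1 (Exact exponents in the catastrophic regime).** *Let $\phi$ be $\sigma$-gelu or ReLU, let $\alpha<1/2$, and use CE loss. Define $p_0=q_0=0$ and*
$$p_{t+1}=\max\{0,\ \beta-1+Lq_t\},\qquad q_{t+1}=\beta+p_t+(L-1)q_t .$$
*For every training routine, input $\xi$ and fixed $t\ge1$,*
$$\|x^l_t(\xi)\|=O\big(n^{p_t+(l-1)q_t}\big)\quad(l\in[L]),\qquad \|f_t(\xi)\|=O\big(n^{1/2+p_t+Lq_t}\big),$$
$$\|\nabla^1_t\|_{RMS}=O\big(n^{Lq_t-1/2}\big),\qquad \|\nabla^l_t\|_{RMS}=O\big(n^{p_t+(L-1)q_t-1/2}\big)\quad(2\le l\le L).$$
*If $\|\xi\|=1$, the routine $(\xi_t,y_t)\equiv(\xi,\,2e_1-e_2)$ turns every $O$ into $\Theta$.*

The input layer joins the cascade only once $p_t>0$. For $L=3$ and $\alpha=0.4$, this first happens at $t=4$. Hence the divergence of all activations and gradients stated by Haas et al. holds exactly for those $t$ with $p_t>0$.

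The extremal routine uses a signed label. Their formal setting allows this, but classification data do not have such labels. We turn to class labels next.

## 4 Under class labels, deep leaky ReLU networks never recover

Call a step $t\ge1$ a *mistake* if the logit of its label is not strictly the largest. Let $m_t$ be one plus the number of mistakes among steps $1,\dots,t-1$.

**Proposition 2 (Permanent collapse, informal).** *Let $L\ge3$ and $\phi=\psi_a$ with $0<a<1$. Train under CE loss with class labels that keep changing, on unit inputs from a set $\mathcal X$ whose inner products are bounded below by a positive constant.*

(a) **Beyond the edge.** *Let $0<\alpha<1/2$ with $1/\beta\notin\mathbb N$, and let the inner products of the training inputs avoid an explicit countable set. With probability tending to one, the following holds for all $t\ge1$ at once. The predicted class $\arg\max f_t(\xi)$ is the same for all $\xi\in\mathcal X$, and*
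$$\|x^l_t(\xi)\|=n^{\,l\,\Gamma L^{m_t}+O(m_t^2)},$$
*where $\Gamma=\Theta(1)$ does not depend on $t$, $l$ or $\xi$.*

(b) **At the edge.** *Let $\alpha=1/2$ and let $\eta$ be a large constant. With high probability, until the activations reach a power of $n$, the predicted class is independent of $\xi$ and $\|x^l_t(\xi)\|=\eta^{\Theta((L-1)^{m_t})}$ for $l\ge2$.*

The formal statement is in Appendix B.2. Its data assumptions hold almost surely for i.i.d. examples with a non-constant label and an input density on $\mathcal X$. Part (a) then says that the test accuracy never exceeds the frequency of the largest class. For $1/2<\alpha<1$ this collapse does not occur in general (Remark B.3).

To see the mechanism, note that correctly classified examples cause exponentially small updates. Each mistake, in contrast, overwrites every weight matrix after the first with a much larger rank-one matrix. The input then reaches the output only through one scalar, whose sign is the same for all inputs.

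The difficulty is to keep this structure alive forever. Consecutive rank-one layers interact through an overlap $\langle v,\psi_a(\pm u)\rangle$. Every mistake flips signs, and an overlap can cancel exactly at leading order. We show that the initial Gaussian weights leave a correlation of order $1/\lambda$ with a definite sign. Later updates cannot erase it, so it bounds every future overlap away from zero.

## 5 Under MSE loss, the stability threshold depends on the horizon

Consider the losses $\|f-y\|^{1+\nu}/(1+\nu)$ for $\nu\in(0,1]$, and let $\nu=0$ stand for CE loss with class labels. Put $\alpha_0=-1/2$ and, for $t\ge1$,
$$\Sigma_t=1+\nu+\dots+\nu^{t-1},\qquad \alpha_t=1-\frac1{2\Sigma_t},\qquad \Lambda_t=n^{(1-\alpha)\Sigma_t-1/2}.$$

**Proposition 3 (Onset of instability for every routine).** *Let $\phi$ be $\sigma$-gelu, or let $\phi=\psi_a$ and suppose that all inner products among $\xi,\xi_0,\xi_1,\dots$ are positive. Fix $t\ge1$, $\alpha<1$ and any training routine.*

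(a) *If $\alpha\ge\alpha_t$, all activations are $O(1)$ up to time $t$. If $\alpha>\alpha_t$, then in addition $\|f_t(\xi)\|=\Theta(n^{(1-\alpha)\Sigma_t})$.*

(b) *If $\alpha_{t-1}<\alpha<\alpha_t$, then $\Lambda_t\to\infty$, $\|x^l_t(\xi)\|=\Theta(\Lambda_t^{l-1})$ for $l\in[L]$, and $\|f_t(\xi)\|=\Theta(\sqrt n\,\Lambda_t^L)$.*

Under CE loss and $|\alpha|<1/2$, every routine with class labels therefore blows up in its first step. Under MSE loss, $\alpha_t=1-1/(2t)$, and the interval $(\alpha_t,1)$ is a controlled divergence regime at horizon $t$. The MSE statement of Haas et al. thus requires $t$ to be large in terms of $\alpha$. As $t\to\infty$, the threshold tends to $(1+\nu)/2$, which interpolates between their two exponents.

## 6 Discussion and future work

**Stability at fixed time.** At $\alpha=1/2$, activations are $O(1)$ for every fixed $t$ and $\eta$. Proposition 2(b) shows that this is compatible with a constant classifier and doubly exponential growth. The base learning rate therefore matters even when the exponent is correct.

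**Limitations.** Proposition 2 uses a positive leak, batch size one, $L\ge3$ and $\eta_n\to0$. For ReLU and $\sigma$-gelu with class labels, we prove upper bounds at every step and the exact onset of divergence, but not the later dynamics. Minibatches produce updates of higher rank, and we do not claim that they lead to constant classifiers.

# Appendices

## A Detailed Related Work

**Width scaling.** Haas et al. (2025) is the closest work. The three regimes, the heuristic first-step exponents $(l-1)\beta$, and the idea of a feedback loop between activations and gradients are theirs. Yang and Hu (2021) classify the parameterizations with bounded logits. Tracking updates in operator norm follows Yang et al. (2023). Hajjar et al. (2021) analyze a first update that dominates the initial hidden weights in integrable parameterizations, followed by smaller stable steps. Our first large step is of this kind, but here the dominant updates keep coming.

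**Divergence at large learning rates.** Lewkowycz et al. (2020) and Zhu et al. (2022) describe divergence under squared loss in shallow and quadratic models. The former identify $\sqrt n$ as the output scale at which linearization fails, which is the scale behind Proposition 3. Arora et al. (2018) give specially initialized deep linear networks that explode with alternating signs. Atanasov et al. (2025) derive the larger maximal learning rate of CE loss in a minimal model and observe it empirically.

**Convergence at large learning rates.** Tyurin (2024) and Musat and Boumal (2026) relate large-step logistic regression to the perceptron. The observation that only mistakes cause updates belongs to this line of work. Wu et al. (2024) prove convergence at any step size for separable logistic regression. Emmanouilidis et al. (2026) extend this to multiclass SGD, including two-layer leaky networks with fixed output weights. Proposition 2 shows that no such guarantee holds for fully trained deep leaky ReLU networks.

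## B Formal statements and proofs

### B.1 Definitions and known facts

**Initialization.** The Gaussian operator norm bound gives $\|A^l_0\|=O(1)$ (Vershynin, 2010). Conditionally on the hidden layers, $f_0(\xi)\sim N(0,c_\phi\|x_0^L(\xi)\|^2I)$. Hence $\|\chi_0\|=\Theta(1)$ for the losses of Section 5.

We use the Master Theorem of Yang (2020) in the following special case. Fix finitely many inputs and a layer $l\in[L]$. Let $r^l(\xi,e)$ and $\delta^l(\xi,e)$ denote the backward vectors at initialization when $\delta^{L+1}=e$.

**(G)** *The coordinate average of any polynomially bounded function of the vectors $h^l(\xi)$ and $r^l(\xi,e_j)$ converges almost surely to its expectation under two independent centered Gaussian families $(H_\xi)$ and $(R_{\xi,j})$. Their covariances are positive constant multiples of $\lim\langle x^{l-1}(\xi),x^{l-1}(\xi')\rangle$ and $\lim\langle\delta^{l+1}(\xi,e_j),\delta^{l+1}(\xi',e_{j'})\rangle$, respectively.*

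We need two consequences.

**(G1)** Any $o(n)$ coordinates of the initial vectors $h^l,x^l,r^l,\delta^l$ have norm $o(1)$, because fourth moments are bounded. If the limiting law of such a vector has no atom at $0$, a perturbation of norm $o(1)$ changes only $o(n)$ of its signs.

**(G2)** We have $\lim\langle x^l(\xi),x^l(\xi')\rangle>0$ for $\sigma$-gelu, which is positive. The same holds for $\psi_a$ when $\xi\cdot\xi'>0$. Indeed, the Hermite expansion gives $\mathbb E[\psi_a(H)\psi_a(H')]\ge(\mathbb E\psi_a(H))^2>0$ for nonnegatively correlated standard Gaussians.

**Generic routines.** Put $\theta_k=(1-a^k)/(1+a^k)$ for $k\in\mathbb Z$, and let $\mathcal S$ be the closure of $\{\theta_k\theta_{k'}:k,k'\in\mathbb Z\}$. This set is countable and symmetric, contains $1$, and has $0$ as an isolated point. For standard Gaussians with correlation $\rho\in(0,1]$, let
$$\mu(\rho)=\frac{\rho}{\mathbb E|HH'|}=\frac{\pi\rho}{2\big(\sqrt{1-\rho^2}+\rho\arcsin\rho\big)} .$$
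A routine is *generic* if $\mu(\xi_s\cdot\xi_t)\notin\mathcal S$ for all $s\ne t$. Since $\mu$ is strictly increasing, this excludes countably many inner products.

### B.2 Full formal statement of Proposition 2

**Assumptions.** Let $L\ge3$ and $\phi=\psi_a$ with $a\in(0,1)$, and use CE loss with class labels. All inputs lie in a set $\mathcal X$ of unit vectors with $\inf_{\xi,\xi'\in\mathcal X}\xi\cdot\xi'>0$. The label changes infinitely often, and its $k$-th change occurs by time $e^{O(k)}$.

**Proposition 2.** *There are constants $c,C>0$, depending only on $L$ and $\alpha$, with the following properties.*

(a) *Let $0<\alpha<1/2$ with $1/\beta\notin\mathbb N$, and let the routine be generic. With probability tending to one there is $\Gamma\in[c,C]$ such that the following holds for all $t\ge1$ and $\xi\in\mathcal X$. The class $\arg\max f_t(\xi)$ is unique and independent of $\xi$, and*
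$$\big|\log_n\|x^l_t(\xi)\|-l\,\Gamma L^{m_t}\big|\le Cm_t^2\qquad(l\in[L]).$$
*The same estimate holds for $f_t(\xi)$ with $l=L+1$. Moreover, $\log_n\|x^l_t(\xi)\|\ge cL^{m_t}$ for $2\le l\le L$.*

(b) *Let $\alpha=1/2$. For every $\epsilon>0$ there is $\eta_0$ such that, for each $\eta\ge\eta_0$ and all large $n$, the following has probability at least $1-\epsilon$. For all $\xi\in\mathcal X$ and all $t\ge1$ with $(L-1)^{m_t}\log\eta\le c\log n$, the predicted class is unique and independent of $\xi$, and*
$$c(L-1)^{m_t}\le\log_\eta\|x^l_t(\xi)\|\le C(L-1)^{m_t}\qquad(2\le l\le L).$$

### B.3 Proof of Proposition 1

Both activations satisfy
$$z_+\le\phi(z)\le z_++C,\qquad \tfrac12\mathbf 1_{z>0}\le\phi'(z)\le1,\qquad|z\phi'(z)-z_+|\le C.\tag{2}$$
The sequence $q_t$ is strictly increasing, and $p_t$ is nondecreasing.

**Upper bounds.** Since $\chi_t=O(1)$, equation (1) gives
$$\|A^l_{t+1}\|\le\|A^l_t\|+O\Big(\lambda_l\prod_{k\ne l}\max\{1,\|A^k_t\|\}\Big).$$
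By induction, $\|A^1_t\|=O(n^{p_t})$ and $\|A^l_t\|=O(n^{q_t})$ for $l\ge2$. The claimed bounds follow, using $\|\nabla^l_t\|_{RMS}=n^{-1/2}\|\delta^l_t\|\|x^{l-1}_t\|$ up to a constant factor.

**Lower bounds.** Take the stated routine. Let a bar denote division of $h^l_t,x^l_t$ by $n^{p_t+(l-1)q_t}$, and of $r^l_t,\delta^l_t$ by $n^{(L+1-l)q_t}$. All barred vectors are $O(1)$. Write $u\simeq v$ if $u=\kappa v+o(1)$ for a positive scalar $\kappa=\Theta(1)$. For $l\in[L]$, put
$$P^l_t=\langle(\bar h^l_{t-1})_+,(\bar h^l_t)_+\rangle,\qquad Q^l_t=\langle(\bar h^l_t)_+,(\bar\delta^l_t)_+\rangle .$$
We prove by induction on $t\ge1$ that $P^l_t=\Theta(1)$ and $\bar r^l_t\simeq\bar x^l_{t-1}$. By (2), these imply $Q^l_t=\Theta(1)$ and $\bar\delta^l_t=(\bar\delta^l_t)_++o(1)$. Also $Q^l_0=\Theta(1)$ by (G).

*Input layer.* We have $\bar h^1_t=c_1\bar h^1_{t-1}+c_2\bar\delta^1_{t-1}$ with $c_1,c_2\ge0$ and $c_1+c_2=\Theta(1)$. For $t\ge2$,
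$$P^1_t\ge\langle(\bar h^1_{t-1})_+,\bar h^1_t\rangle=c_1\|(\bar h^1_{t-1})_+\|^2+c_2Q^1_{t-1}+o(1)=\Theta(1).$$
For $t=1$, restrict the same computation to the coordinates with $r^1_0>0$ and use (G).

*Forward pass.* For $l\ge2$ we have $A^l_t=\lambda\delta^l_{t-1}\otimes x^{l-1}_{t-1}+o(n^{q_t})$ and $\langle\bar x^{l-1}_{t-1},\bar x^{l-1}_t\rangle\ge P^{l-1}_t$. Induction on $l$ gives $\bar h^l_t\simeq\bar\delta^l_{t-1}$ for $2\le l\le L+1$. For $l\le L$ it gives $P^l_t=\Theta(Q^l_{t-1})=\Theta(1)$.

*Output.* The vector $\delta^{L+1}_{t-1}=2e_1-e_2-\operatorname{softmax}(f_{t-1})$ has first coordinate at least $1$, and its other coordinates are negative. Hence $\operatorname{softmax}(f_t)\to e_1$. It follows that $\delta^{L+1}_t\to e_1-e_2$ and $\langle\delta^{L+1}_{t-1},\delta^{L+1}_t\rangle\ge2-o(1)$.

*Backward pass.* If $\langle\bar\delta^{l+1}_{t-1},\bar\delta^{l+1}_t\rangle$ is positive and $\Theta(1)$, the expansion of $A^{l+1}_t$ gives $\bar r^l_t\simeq\bar x^l_{t-1}$. For $l\ge2$, (2) then yields
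$$\langle\bar\delta^l_{t-1},\bar\delta^l_t\rangle\simeq\langle\bar h^l_t\,\phi'(h^l_t),\bar x^l_{t-1}\rangle\ge P^l_t-o(1).$$
Descending through the layers closes the induction. Thus the barred activations, backward vectors and outputs all have norm $\Theta(1)$. ∎

### B.4 A quantity that large updates preserve

In this section and the next, write $\psi=\psi_a$, $a_{+1}=1$ and $a_{-1}=a$. For nonzero $u,v\in\mathbb R^n$, define the *quadrant masses*
$$M_{ij}(u,v)=\langle(i\hat u)_+,(j\hat v)_+\rangle,\qquad i,j\in\{\pm1\}.$$
Call two $2\times2$ matrices with positive entries *equivalent* if they are related by transposition, swaps of rows or columns, multiplication of rows or columns by integer powers of $a$, and a positive overall factor. The *imbalance* of $M$ is
$$I(M)=\inf_{M'\text{ equivalent to }M}\ \frac{|\sum_{i,j}ij\,M'_{ij}|}{\sum_{i,j}M'_{ij}} .$$

**Lemma B.1.** *Suppose all entries of $M=M(u,v)$ are at least $\kappa>0$, and let $s,s'\in\{\pm1\}$.*

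(i) *We have $\langle\hat v,\psi(s\hat u)\rangle=s\sum_{i,j}ij\,a_{si}M_{ij}$. Its absolute value is at least $a\kappa I(M)$.*

(ii) *Suppose $\|\hat h-s\hat u\|\le\varepsilon$ and $\|\hat r-s'\hat v\|\le\varepsilon$, where $\varepsilon\le\kappa/4$. Then $M^+=M(\psi'(h)r,\psi(h))$ satisfies*
$$M^+_{ji}=k\,a_i^2\,(M_{si,s'j}+E_{ij}),\qquad k\ge1,\quad|E_{ij}|\le2\varepsilon .$$
*Its entries are at least $a^2\kappa/2$, and $I(M^+)\ge I(M)-8\varepsilon/\kappa$.*

(iii) *If $M$ is equivalent to $(1+ij\mu_{ij})$ with all $\mu_{ij}$ in an interval $J\subset(-1,1)$, then $I(M)\ge\frac12\operatorname{dist}(J,\mathcal S)$.*

*Proof.* (i) Split the inner product over the four quadrants. The matrix $(a_{si}M_{ij})$ is equivalent to $M$.

(ii) Coordinatewise, $(j\psi'(h)r)_+(i\psi(h))_+=a_i^2(jr)_+(ih)_+$. The normalizing factor is $k=\|h\|\|r\|/(\|\psi(h)\|\|\psi'(h)r\|)\ge1$, and Cauchy–Schwarz bounds $E_{ij}$. Changing all entries by a relative amount at most $\varrho\le1/2$ changes each ratio in the definition of $I$ by at most $2\varrho/(1-\varrho)\le4\varrho$. Take $\varrho=2\varepsilon/\kappa$.

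(iii) Swaps and transposition do not affect the ratio. Normalize the weights $a^{k_i+k'_j}$ to have sum one. The signed sum is then $\theta_k\theta_{k'}+\bar\mu$ for some integers $k,k'$, where $\bar\mu\in J$ is a weighted mean of the $\mu_{ij}$. The unsigned sum is at most $2$. ∎

### B.5 Proof of Proposition 2

We treat any sequence of learning rates with $\lambda\to\infty$ and $\lambda=o(\sqrt n)$. The proof uses only finitely many probabilistic estimates. We restrict to an event of probability arbitrarily close to one on which these hold with deterministic constants and deterministic $o(1)$ terms. Everything else is deterministic.

Until Step 6, constants may depend on this event and on the routine. Constants, $\asymp$ and $o(1)$ are always uniform in time and in $\xi\in\mathcal X$.

Put $t_1=0$, and let $t_2<t_3<\dots$ be the mistakes. *Phase $m$* consists of the times $t_m<t\le t_{m+1}$, which are those with $m_t=m$. In phase $m$, write
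$$u^l=\hat\delta^l_{t_m},\qquad v^l=\hat x^l_{t_m},\qquad N_l(m)=\lambda\|\delta^l_{t_m}\|\|x^{l-1}_{t_m}\|\quad(l\ge2),\qquad U(m)=\lambda_1\|\delta^1_{t_m}\| .$$
Set $b=\frac12\min_{k\in\mathbb Z}|k\beta-1|\in(0,1/4)$ in case (a), and $b=1/4$ otherwise. Let $m_*$ be the first $m$ with $U(m)>n^{-b}$. Since $U(1)=o(n^{-1/2})$, we have $m_*\ge2$. Phases $m\ge m_*$ are considered only in case (a).

Put $N_1(m)=1$ for $m<m_*$ and $N_1(m)=U(m)$ otherwise, and put $N_l(0)=1$. Finally, let
$$z_l(m)=\log_\lambda N_l(m),\qquad\gamma_l(m)=z_l(m)-z_l(m-1).$$
We prove the following by induction on the phase.

**(H1)** For $l\ge2$ we have $N_l(1)\asymp\lambda$, $N_l(2)\asymp\lambda^L$, and $\gamma_l(m)\ge1+2(L-1)^{m-3}$ if $m\ge3$. The last bound also holds for $l=1$ if $m>m_*$.

**(H2)** For $2\le l\le L$ and both signs, $|\langle v^l,\psi(\pm u^l)\rangle|\ge w_m$. Here $w_1=w_2=c$, and $w_m=C^{-m}/\lambda$ for $m\ge3$.

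**(H3)** If $m\ge m_*$, then $m_*=O(1)$, $U(m_*)\ge n^b$, and $|\langle v^1,\psi(u^1)\rangle|\ge C^{-m}$.

For $m=1$, these follow from (G). The overlaps in (H2) are then positive, because $\mathbb E[\psi(H)\psi'(H)]\,\mathbb E\psi(R)>0$.

The errors in phase $m$ will have size
$$\varepsilon_1=C\lambda^{-1},\qquad\varepsilon_2=C\lambda^{-2},\qquad\varepsilon_m=C^m\lambda^{-2^{m-2}}\quad(m\ge3).$$
Whatever the constants, $\varepsilon_m=o(w_m)$ uniformly in $m$, and $\sum_{m\ge2}C^m\varepsilon_m=o(1/\lambda)$.

**Step 1: The dynamics within one phase.** Assume (H1)–(H3) up to phase $m$, and let $t$ lie in that phase. Suppose for now that the updates at correctly classified steps $1\le s<t$ have total norm at most $1/n$. Then
$$A^l_t=N_l(m)\,u^l\otimes v^{l-1}+O\big(N_l(m-1)\big)\tag{3}$$
for $l\ge2$, and also for $l=1$ if $m\ge m_*$. For $\xi\in\mathcal X$, put $\omega_l=\langle v^l,\hat x^l_t(\xi)\rangle$.

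*Input layer.* If $m<m_*$, then $m=O(\log n)$ by (6) below, applied to the previous phase. Hence $\|A^1_t-A^1_0\|\le mn^{-b}+1/n=o(1)$, and (G2) gives $\omega_1\ge c$. This is uniform over $\mathcal X$, since $\xi\mapsto x^1_0(\xi)$ is $O(1)$-Lipschitz.

If $m\ge m_*$, then $\xi_{t_m}\cdot\xi\ge c$ and (3) give $\hat h^1_t(\xi)=u^1+O(\lambda^{-\gamma_1(m)})$. The error is $O(n^{-b})$ for $m=m_*$ and $O(\varepsilon_m)$ afterwards. In either case $|\omega_1|\ge C^{-m}$, and the sign of $\omega_1$ does not depend on $\xi$ or on $t$ within the phase.

*Forward pass.* Put $s_l=\operatorname{sign}\omega_{l-1}$. By (3), (H1), (H2) and induction on $l\ge2$,
$$\hat h^l_t=s_lu^l+O(\varepsilon_m),\qquad\|h^l_t\|\asymp N_l(m)\,|\omega_{l-1}|\,\|x^{l-1}_t\|,\qquad\omega_l=\frac{\langle v^l,\psi(s_lu^l)\rangle}{\|\psi(s_lu^l)\|}+O(\varepsilon_m).\tag{4}$$
The first two relations hold up to $l=L+1$, and the last up to $l=L$. Indeed, the relative error in $h^l_t$ is $O(\lambda^{-\gamma_l(m)}/|\omega_{l-1}|)$, and $\varepsilon_m=o(w_m)$. Consequently, every $s_l$ is independent of $\xi$ and of $t$ within the phase.

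*Prediction.* For $m=1$, we have $s_{L+1}=1$ and $u^{L+1}\propto y_0-\operatorname{softmax}(f_0(\xi_0))$. For $m\ge2$, the margin bound below for the previous phase gives $u^{L+1}=(e_j-e_{j'})/\sqrt2+o(1)$ with $j\ne j'$. In both cases, one coordinate of $s_{L+1}u^{L+1}$ exceeds all others by at least $1/\sqrt2-o(1)$.

Let $P=\prod_kN_k(m)$. By (H1), $z_l(m)\ge m-o(1)$ for $l\ge2$, so $P\ge\lambda^{2m}$. By (4), $\|h^{L+1}_t\|\asymp P\prod_{k\le L}|\omega_k|\ge\sqrt P$. Thus the network predicts one and the same class on all of $\mathcal X$ throughout the phase, with logit margin at least $\sqrt{nP}/2$.

*Correct steps.* By the margin bound, a correct step has update norm at most $C\lambda Pe^{-\sqrt{nP}/2}$. Predictions are constant within phases, so every label change involves one of the steps $t_k$. Hence at most $2m$ label changes have occurred, and $t\le e^{Cm}$. The correct steps of phase $m$ therefore contribute at most
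$$e^{Cm}\lambda Pe^{-\sqrt{nP}/2}\le2^{-m}/n .$$
By induction on $t$, this justifies the supposition before (3). It also shows that the phase ends.

*Backward pass at $t_{m+1}$.* Here $\delta^{L+1}$ is the label minus the predicted basis vector, up to $o(1)$. So $|\langle u^{L+1},\delta^{L+1}\rangle|\ge1/2$. Descending through the layers, (3) gives
$$\hat r^l=\pm v^l+O(\varepsilon_m)\quad(l\in[L]),\qquad|\langle u^l,\hat\delta^l\rangle|\asymp|\omega_l|\quad(2\le l\le L).\tag{5}$$
The first relation at layer $l$ follows from the overlap bound at layer $l+1$. The second follows from the first, (4) and $z\psi'(z)=\psi(z)$:
$$\langle u^l,\psi'(h^l)\hat r^l\rangle=s_l\langle\psi(\hat h^l),\hat r^l\rangle+O(\varepsilon_m)=\pm\langle v^l,\psi(s_lu^l)\rangle+O(\varepsilon_m).$$
Multiplying the forward and backward norms, we obtain for $l\ge2$
$$N_l(m+1)\asymp\lambda\prod_{k\ne l}N_k(m)\prod_{k\in[L]\setminus\{l-1,l\}}|\omega_k|,\qquad U(m+1)\asymp\frac\lambda n\prod_{k\ge2}N_k(m)\prod_{k=2}^L|\omega_k|.\tag{6}$$
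In particular $U(m+1)\ge\lambda^m/n$, so $m_*\le2+\log n/\log\lambda$.

**Step 2: Propagating (H1).** For $l\ge2$, (6) reads
$$z_l(m+1)=1+\sum_{k\ne l}z_k(m)-\pi_l(m),\qquad-o(1)\le\pi_l(m)\le L-2+o(1)\,m .\tag{7}$$
For $m\le2$, all overlaps are of order one, so $\pi_l(m)=o(1)$. This gives $N_l(2)\asymp\lambda^L$ and $\gamma_l(3)\ge(L-1)^2-o(1)\ge4-o(1)$.

Taking differences in (7), and in its analogue for $U$, yields
$$\begin{aligned}\gamma_l(m+1)-1&\ge\gamma_1(m)+\sum_{k\ge2,\,k\ne l}(\gamma_k(m)-1)-o(1)\,m&&(l\ge2,\ m\ge2),\\ \gamma_1(m+1)-1&\ge\sum_{k\ge2}(\gamma_k(m)-1)-o(1)\,m&&(m\ge m_*).\end{aligned}\tag{8}$$
We have $\gamma_1\ge0$ and $\sum_mm(L-1)^{-m}<\infty$. Iterating the first line from $m=3$ therefore gives $\gamma_l(m+1)-1\ge(3-o(1))(L-1)^{m-2}$ for $l\ge2$. The second line then gives the bound for $l=1$. This proves (H1) for phase $m+1$.

**Step 3: The first mistake creates an imbalance.**

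**Lemma B.2.** *For $2\le l\le L$, up to a column swap,*
$$M_{ij}(h^l_{t_2},r^l_{t_2})\propto a_j^2(1+ij\mu_{ij})\qquad\text{with }c/\lambda\le\mu_{ij}\le C/\lambda .$$

*Proof.* In phase 1 the prediction is $y_0$. So $t_2$ is the time of the first label change, which is deterministic. Let unprimed vectors belong to step $0$ and primed vectors to step $t_2$. Let $\mathcal F$ be generated by $A^1_0$ and the unprimed vectors.

We use Gaussian conditioning (Bolthausen, 2014; Bayati and Montanari, 2011), revealing the forward pass and then the backward pass one product at a time. By homogeneity, $\langle x^l,r^l\rangle=\langle h^{L+1},\delta^{L+1}\rangle=O(n^{-1/2})$. The component of $r^l$ orthogonal to $x^l$ is conditionally an isotropic Gaussian. Hence
$$h^l=\sqrt{c_\phi}\,\|x^{l-1}\|H^l,\qquad r^l=\sqrt{c_\phi}\,\|\delta^{l+1}\|R^l+O(n^{-1/2}),\tag{9}$$
with independent standard Gaussian vectors $H^l,R^l$. Moreover, for $2\le l\le L+1$,
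$$A^l_0=\frac{h^l\otimes x^{l-1}}{\|x^{l-1}\|^2}+\frac{\delta^l\otimes r^{l-1}}{\|\delta^l\|^2}+\Pi_{\delta^l}^\perp\tilde A^l\,\Pi_{x^{l-1}}^\perp+O(n^{-1/2}).\tag{10}$$
Here $\tilde A^l$ is a copy of $A^l_0$ independent of $\mathcal F$, and $\Pi^\perp$ projects onto the orthogonal complement. Paired on both sides with $\mathcal F$-measurable unit vectors, the third term has variance $O(1/n)$.

Fix $2\le l\le L$ and drop this index. By (1) and Step 1, $h'$ is a positive multiple of $\delta+\zeta/\lambda$, and $r'$ is a nonzero multiple of $x+\zeta'/\lambda$, where
$$\zeta=\frac{A^l_0\,\hat x'^{\,l-1}}{\langle x^{l-1},\hat x'^{\,l-1}\rangle}+o(1),\qquad\zeta'=\frac{(A^{l+1}_0)^*\hat\delta'^{\,l+1}}{\langle\delta^{l+1},\hat\delta'^{\,l+1}\rangle}+o(1).$$
Both denominators are of order one. By (4), (5) and (G1), the two unit vectors are, up to sign and an $o(1)$ error, normalizations of $\mathcal F$-measurable vectors:

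- for $\hat x'^{\,l-1}$, the vector is $\psi(\delta^{l-1})$ if $l\ge3$, and $x^1_0(\xi_{t_2})$ if $l=2$;
- for $\hat\delta'^{\,l+1}$, it is $\psi'(\delta^{l+1})x^{l+1}$ if $l<L$, and $y_{t_2}-y_0$ if $l=L$.

By (10), there are therefore scalars $k,k'=O(1)$ such that, for any given $\mathcal F$-measurable vector $g=O(1)$,
$$\langle g,\zeta\rangle=\Big\langle g,\frac{h}{\|x^{l-1}\|^2}+k\delta\Big\rangle+o(1),\qquad\langle g,\zeta'\rangle=\Big\langle g,\frac{r}{\|\delta^{l+1}\|^2}+k'x\Big\rangle+o(1).$$

We expand the masses using $|(d+e)_+-d_+-e\mathbf 1_{d>0}|\le|e|\mathbf 1_{|d|\le|e|}$. Only $o(n)$ coordinates satisfy $|\delta|\le|\zeta|/\lambda$ or $|x|\le|\zeta'|/\lambda$. By Cauchy–Schwarz and (G1), the remainder is $o(1/\lambda)$. Thus
$$\big\langle(i(\delta+\zeta/\lambda))_+,(j(x+\zeta'/\lambda))_+\big\rangle=\Big(1+\frac{k+k'}\lambda\Big)\langle(i\delta)_+,(jx)_+\rangle+\frac{ij}\lambda D_{ij}+o(1/\lambda),$$
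where
$$D_{ij}=\frac{\langle(jh)_+\mathbf 1_{ir>0},(jx)_+\rangle}{\|x^{l-1}\|^2}+\frac{\langle(ir)_+\mathbf 1_{jh>0},(i\delta)_+\rangle}{\|\delta^{l+1}\|^2}.$$
By (9), each $D_{ij}$ is positive and of order one. By (9) and Chebyshev's inequality,
$$\langle(i\delta)_+,(jx)_+\rangle=a_j^2\langle(ir)_+,(jh)_+\rangle=a_j^2\kappa_0+O(n^{-1/2}),$$
with $\kappa_0\asymp1$ independent of $i,j$. Since $n^{-1/2}=o(1/\lambda)$, the claim follows. ∎

**Step 4: Propagating (H2).** By Lemma B.2 and Lemma B.1(ii) with $\varepsilon=0$, the masses in phase 2 satisfy
$$M_{ji}(u^l,v^l)\propto a_i^2a_{\pm j}^2\big(1+O(1/\lambda)\big),$$
and they are of order one. Since $0$ is isolated in $\mathcal S$, Lemma B.1(iii) shows that their imbalance is at least $c/\lambda$.

By Lemma B.1(i), the overlap $\langle v^l,\psi(su^l)\rangle$ in phase 2 is an order-one multiple of
$$(1-a^2)\sum_jj\,a_{sj}a_{\pm j}^2+O(1/\lambda).$$
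The sum is the difference of an even and an odd power of $a$, so it is nonzero. This proves (H2) for $m=2$.

At each later mistake, (4) and (5) allow us to apply Lemma B.1(ii). The masses in phase $m$ remain at least $\kappa_m=c(a^2/2)^m$, and their imbalance remains at least
$$\frac c\lambda-\sum_{k\ge2}\frac{O(\varepsilon_k)}{\kappa_k}\ge\frac c{2\lambda}.$$
Lemma B.1(i) gives (H2) with $w_m=a\kappa_mc/(2\lambda)$. These constants come from phase 2 and do not depend on those in $\varepsilon_k$, so the choice of constants is not circular.

For bounded $m\ge2$, the same iteration shows that the mass matrix is equivalent to one with entries $1+O(1/\lambda)$. Each overlap is then an order-one multiple of $\theta_k\theta_{k'}+O(1/\lambda)$ for some integers $k,k'$. Together with (H2), this gives
$$|\omega_l|\asymp1\quad\text{or}\quad|\omega_l|\asymp1/\lambda\qquad(2\le l\le L,\ m\text{ bounded}).\tag{11}$$

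**Step 5: Propagating (H3).** In case (a), Step 1 bounds $m_*$ and $t_{m_*}$ by deterministic constants. By (6) and (11), $U(m_*)\asymp\lambda^k/n$ for a bounded integer $k$. Since $|k\beta-1|\ge2b$, the inequality $U(m_*)>n^{-b}$ forces $U(m_*)\ge n^b$.

At step $t_{m_*}$, we have $h^1=A^1_0\xi_{t_{m_*}}+o(1)$. By (5), the direction of $r^1$ is that of $\pm\psi(A^1_0\xi_{t_{m_*-1}})$, up to $o(1)$. Let $\rho$ be the inner product of these two inputs. For standard Gaussians with correlation $\rho$,
$$\mathbb E[(iH)_+(jH')_+]=\tfrac14\big(\mathbb E|HH'|+ij\rho\big).$$
Hence $M(h^1,r^1)$ is equivalent to $(1+ij\mu(\rho)+o(1))$. Only finitely many values of $\rho$ can occur. Each has $\mu(\rho)\notin\mathcal S$, and in particular $\rho<1$. So the masses are of order one, and the imbalance is at least $c$ by Lemma B.1(iii).

Now apply Lemma B.1(ii), first with $\varepsilon=0$ and then at each subsequent mistake. The total loss of imbalance is at most $O(n^{-b})+\sum_{m\ge2}C^m\varepsilon_m=o(1)$. Lemma B.1(i) gives (H3), and the induction is complete.

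**Step 6: Growth rates.** Step 1 proves the statements about predictions. By (4),
$$\log_\lambda\|x^l_t(\xi)\|=\sum_{k\le l}z_k(m_t)+O(m_t).$$
The same holds for $h^{L+1}_t$ with $l=L+1$. For $l\ge2$, the left side is also at least $z_2(m_t)-o(1)\,m_t$. The earlier constants enter these logarithms only through terms $o(1)\,m$. So for large $n$, the constants in this step depend only on $L$ and $\alpha$.

*Case (a).* Put $Z(m)=\sum_lz_l(m)$. For $m\ge m_*$, (6) gives $z_l(m+1)=Z(m)-z_l(m)+O(m)$ for all $l\in[L+1]$. Summing over $l$ yields $Z(m+1)=LZ(m)+O(m)$. Hence $Z(m)=Z_\infty L^m+O(m)$ for some $Z_\infty=O(1)$.

The deviations $d_l=z_l-Z/(L+1)$ satisfy $d_l(m+1)=-d_l(m)+O(m)$. Therefore
$$z_l(m)=\frac{Z_\infty}{L+1}L^m+O(m^2).$$
Finally, let $g(m)=\min_{l\ge1}(\gamma_l(m)-1)$. By (H1) and (8), $g(m_*+1)\ge2$ and $g(m+1)\ge Lg(m)-o(1)\,m$ for $m>m_*$. It follows that $z_2(m)\ge cL^m$ for all $m\ge1$, and that $Z_\infty\ge c$. This proves (a) with $\Gamma=Z_\infty\log_n\lambda/(L+1)$.

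*Case (b).* For $m<m_*$, (H1) and (7) give $z_l(m)\asymp(L-1)^m$ for $l\ge2$. By (6), $U(m)\le\lambda^{C(L-1)^m}/n$ for $m\le m_*$. Hence $(L-1)^m\log\lambda\le c\log n$ implies $m<m_*$. So the event in (b), with $\eta$ replaced by $\lambda$, has probability tending to one along any sequence of widths with $\lambda\to\infty$ and $\lambda=o(\sqrt n)$.

If (b) failed for some $\epsilon$, we could choose $\eta_k\to\infty$ and increasing widths $n_k\ge\eta_k^4$ at which the failure probability exceeds $\epsilon$. As $\lambda=\eta_k$ along this sequence, that is a contradiction. ∎

### B.6 Proof of Proposition 3

Put $\Sigma_0=0$ and $\Lambda_0=n^{-1/2}$. Suppose $\|A^l_s-A^l_0\|=O(\Lambda_s)$ for all $l$, with $\Lambda_s\le1$. Then the activations are $O(1)$, and $\|f_s\|=O(\sqrt n\,\Lambda_s)$ by Lipschitz continuity. The next update has norm
$$O(\lambda\|\chi_s\|)=O\big(\lambda(\sqrt n\,\Lambda_s)^\nu\big)=O(\Lambda_{s+1}).$$
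Since $\alpha\ge\alpha_t$ is equivalent to $\Lambda_t\le1$, induction proves the first claim of (a).

**Linearization.** While the weights stay within $o(1)$ of initialization, the forward vectors change by $o(1)$. So do the backward vectors for unit $\delta^{L+1}$. Indeed, $\phi'(h^l)$ is bounded and changes by $o(1)$ outside $o(n)$ coordinates, and (G1) applies.

Suppose $\Lambda_{s+1}\to0$. Integrating the gradient along step $s$ and using (G) gives
$$f_{s+1}(\xi)-f_s(\xi)=-n\eta_n\big(K(\xi,\xi_s)\,\mathrm{Id}+o(1)\big)\chi_s,\tag{12}$$
where, at initialization,
$$K(\xi,\xi')=\lim_{n\to\infty}\sum_{l=2}^{L+1}\langle x^{l-1}(\xi),x^{l-1}(\xi')\rangle\,\langle\delta^l(\xi,e_1),\delta^l(\xi',e_1)\rangle .$$
By (G) and $\phi'\ge0$, the limiting backward factors are nonnegative, and they vanish between different output coordinates. By (G2), $K(\xi,\xi')>0$.

Start from $\|\chi_0\|=\Theta(1)$. For $\nu>0$, the increment in (12) dominates $f_s$, since $\Sigma_{s+1}>\Sigma_s$. So $\|f_{s+1}\|=\Theta(\sqrt n\,\Lambda_{s+1})$ and $\lambda\|\chi_{s+1}\|=\Theta(\Lambda_{s+2})$, which completes (a) for $\nu>0$.

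For $\nu=0$, we must also exclude cancellation in
$$F_s(\xi)=-\sum_{k<s}K(\xi,\xi_k)\chi_k=f_s(\xi)/(n\eta_n)+o(1).$$
We show by induction on $s\ge1$ that all differences between distinct coordinates of $F_s(\xi)$ are $\Theta(1)$. By the induction hypothesis, each $\chi_k$ with $1\le k<s$ is within $o(1)$ of the finite set $\{e_j-y_k\}_j$. So $F_s(\xi)+K(\xi,\xi_0)\chi_0$ is within $o(1)$ of a deterministic finite set. The coordinate differences of $\chi_0$ have atomless limit laws, because $f_0(\xi_0)$ has a nondegenerate Gaussian limit. This proves the induction step and completes (a).

**The first large step.** Let $\alpha_{t-1}<\alpha<\alpha_t$, which for $\nu=0$ forces $t=1$. Then $\Lambda_{t-1}\to0$ and $\lambda\|\chi_{t-1}\|=\Theta(\Lambda_t)\to\infty$. Also $\Lambda_t=o(n)$. For $t=1$ this follows from $\alpha>-1/2$. For $t\ge2$ it follows from $\alpha>1/2$ and $\Lambda_t\le n^{1-\alpha}\Lambda_{t-1}$. Therefore $A^1_t=A^1_0+o(1)$ and, for $l\ge2$,
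$$A^l_t=\Theta(\Lambda_t)\big(\tilde\delta^l\otimes x^{l-1}_0(\xi_{t-1})+o(1)\big),\qquad\tilde\delta^l=\delta^l(\xi_{t-1},-\hat\chi_{t-1}).$$

Let $\psi=\psi_0$ for $\sigma$-gelu and $\psi=\phi$ otherwise, so that $\phi-\psi$ is bounded. The overlap $\langle x^1_0(\xi_{t-1}),x^1_0(\xi)\rangle$ has a positive limit by (G2). For $2\le l\le L$, (G) gives
$$\langle x^l_0(\xi_{t-1}),\psi(\tilde\delta^l)\rangle\to\mathbb E[\phi(H)\phi'(H)]\;\mathbb E\psi(R)>0 .$$
By Lipschitz continuity and compactness, this convergence is uniform over unit output vectors, so it applies to the random vector $\hat\chi_{t-1}$. Induction on $l$ now gives $h^l_t(\xi)=\Theta(\Lambda_t^{l-1})(\tilde\delta^l+o(1))$ for $2\le l\le L+1$, which proves (b). ∎

**Remark B.3 (The threshold for collapse is sharp).** Let $1/2<\alpha<1$, $\phi=\psi_a$ and $d_{\rm out}=2$. Train under CE loss on distinct $\xi_0,\xi_1\in\mathcal X$ with labels $e_1,e_2$, and put $q=\operatorname{softmax}(f_0(\xi_0))_2$. By (12),
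$$f_2(\xi)/(n\eta_n)=\big(qK(\xi,\xi_0)-K(\xi,\xi_1)\big)(e_1-e_2)+o(1).$$
We have $K(\xi_0,\xi_1)<K(\xi_0,\xi_0)=K(\xi_1,\xi_1)$ by Cauchy–Schwarz, which is strict in the first layer. The limit law of $q$ has full support in $(0,1)$. So both inputs are classified correctly with probability bounded away from zero, and the classifier is then not constant.
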